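# Time-Blind Denoisers Are One-Step Language Models up to $\log\log V$ Nats per Token

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based one-step language models are trained by distilling a teacher or, as in Discrete Beckmann Transport Models (DBTM), by regressing onto their own outputs. We determine how much plain denoising can do without either device. Give each token an independent Gaussian signal level and hide the levels from the network. For every distribution on sequences of any length over $V$ tokens, one call to the Bayes-optimal denoiser on pure noise, followed by independent sampling of the tokens, has perplexity within a factor $O(\log V)$ of the optimum. This guarantee concerns likelihood. For sample quality, we show that the posterior mode has reverse KL error at most $\log\log V+O(1)$ per token. Both results extend to learned networks, with an additional term controlled by an exponential moment of the training error. For large vocabularies and long sequences, no tokenwise corruption improves the leading term of either rule, while the DBTM anchor loss used alone and the time-conditioned Gaussian denoiser lose $\Omega(\log V)$ per token in the worst case. Corrupting blocks of $B$ tokens jointly reduces the error to $O(\log(2B\log V)/B)$, still with one call and one output per token.

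## 1 Introduction

A denoiser predicts each token separately. Applied once to a fully masked sequence, it returns the product of the marginals, which can lose almost $\log V$ nats per token. Flow maps avoid this loss by turning continuous noise into a coherent sequence [2, 3], and they are learned by distillation or bootstrapping.

Tang and Wang [1], building on Beckmann transport [4], remove the teacher and the time input. Their objective has two main parts. A transport loss enforces a conservation equation through stop-gradient targets. An anchor loss performs ordinary denoising after a phase transition at squared signal level $2\log V$. They report that earlier anchoring causes mode collapse. This raises two questions. How much of one-step generation needs bootstrapping? And can hiding time make a generator provably better?

We answer both at the level of per-token KL error. In the DBTM interpolant, all positions share one time, and the norm of the input reveals it. If the times are instead independent and absent from the norm, the anchor loss alone defines a one-step model for every language.

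Our **main contributions** are:

1. **One-step models from denoising alone.** For one explicit Gaussian corruption and every data distribution, the cross-entropy denoiser has forward KL error at most $\log\log V+C$ per token. The posterior mode satisfies the same bound in reverse KL (Theorems 3.1 and 3.2).
2. **Optimality.** For these two rules, large $V$ and long sequences, every tokenwise corruption with a data-independent seed has worst-case error at least $(1-o(1))\log\log V$ (Theorem 4.1).
3. **An exponential gain over the usual treatment of time.** In the same regime, the basic DBTM anchor loss and the time-conditioned Gaussian denoiser have worst-case error $\Omega(\log V)$ (Theorem 4.2).
4. **Vanishing error with blocks.** For corruptions acting on blocks of $B$ tokens, with $V^B$ large, the optimal worst-case error on long sequences is $\Theta(\log(B\log V)/B)$ (Corollary 4.3).

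These are per-token statements and do not imply closeness in total variation. Related work is discussed in App. A.

## 2 Preliminaries

**Sequences and noise.** The data distribution $\mu_1$ is an arbitrary law on $[V]^L$, with $V\ge2$ and entropy $H$. We write $y^\ell$ for the token at position $\ell$ and $\mu_0$ for the standard Gaussian prior. Logarithms are natural, and $C,c,V_0$ denote positive universal constants.

**The anchor loss.** The basic DBTM interpolant is
$$I_t=(1-t)x_0+tx_1, \tag{1}$$
where $x_1$ is the one-hot encoding of $y\sim\mu_1$ and $x_0\sim\mu_0$ is independent. The anchor loss is the tokenwise cross-entropy for predicting $y$ from $I_t$, with $t$ uniform on $[t_{\rm anchor},1]$ and not given to the network.

**One-call generators.** Any corruption $I$ of $y$ defines a posterior $\pi(y\mid x)$ through Bayes' formula. Tokenwise cross-entropy is minimized by the marginals, and the probability of exact reconstruction is maximized by the mode:
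$$D^\ell_j(x)=\pi(y^\ell=j\mid x),\qquad T(x)=\arg\max_y\pi(y\mid x).$$
Neither objective has a network in its target. Evaluating these predictors once on noise gives the laws
$$q_D(y)=\mathbb E_{x\sim\mu_0}\prod_{\ell}D^\ell_{y^\ell}(x),\qquad q_T=T_\#\mu_0 .$$
We define $q_{\hat D}$ and $q_{\hat T}$ in the same way for other predictors.

**Two errors.** The forward error $\frac1L\mathrm{KL}(\mu_1\|q)$ is the logarithm of the ratio between the model's perplexity and the optimal perplexity. The reverse error $\frac1L\mathrm{KL}(q\|\mu_1)$ is the log generative perplexity, scored by $\mu_1$, minus the generator's entropy per token.

## 3 Denoising with Hidden Per-Token Times

### 3.1 The Blind Interpolant

Put $n=\max(\log V,36)$. Embed the tokens as unit vectors $u_1,\dots,u_V\in\mathbb R^d$ with
$$|\langle u_i,u_j\rangle|\le 1/n\qquad(i\ne j).$$
One-hot vectors qualify. By Hoeffding's inequality and a union bound, some normalized sign vectors in dimension $d=\lceil5n^3\rceil$ also qualify. The **blind interpolant** is
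$$I^\ell=x_0^\ell+\rho_\ell\,u_{y^\ell},\qquad \rho_\ell^2/2\ \text{ i.i.d. exponential with mean } n, \tag{2}$$
where the levels $\rho_\ell\ge0$ are hidden. For large $V$, the mean of $\rho_\ell^2$ is the phase transition value $2\log V$ of [1].

Let $\kappa=\sqrt{n/(n+1)}$ and
$$\theta(v)=\log\int_0^\infty re^{rv-r^2/2}\,dr,\qquad \vartheta_j(z)=\theta(\kappa\langle z,u_j\rangle).$$
Averaging the Gaussian likelihood ratio over the levels shows that the law $K_y$ of $I$ given $y$ satisfies
$$\frac{dK_y}{d\mu_0}(x)=\prod_\ell\frac{e^{\vartheta_{y^\ell}(x^\ell)}}{n+1},\qquad\text{so}\qquad \pi(y\mid x)\propto\mu_1(y)\exp\sum_\ell\vartheta_{y^\ell}(x^\ell). \tag{3}$$
Thus $D$ is the ordinary one-hot Gaussian denoiser at level $1$, preceded by a fixed positionwise transformation. Representing it does not require unrolling a flow.

**Connection with the Beckmann map.** Take $L=1$, one-hot tokens and $\mu_1=p$. Let $\varphi,\Phi$ be the standard normal density and distribution function. The current of the paths $x_0+\rho e_y$, $\rho\ge0$, has $i$-th component $p_i\mu_0(x)\Phi(x_i)/\varphi(x_i)$. Along its flow lines, suitably timed, $\mathcal E(x_i):=-\log\Phi(x_i)$ decreases at rate $p_i$. The first coordinate to reach $+\infty$ is therefore $\arg\max_i p_i/\mathcal E(x_i)$, which is the Gumbel-max sampler.

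Lemma B.1 shows that $e^\theta$ is within a factor $2$ of $1/\mathcal E$. Averaging over time therefore builds approximately the weights of the Beckmann map into the denoiser. The next two theorems show how much of this survives for dependent tokens.

### 3.2 Perplexity of One Denoiser Call

For a predictor $\hat D$ and $\lambda>0$, define its excess cross-entropy and the corresponding exponential moment under the training distribution:
$$r(x,y)=\sum_\ell\log\frac{D^\ell_{y^\ell}(x)}{\hat D^\ell_{y^\ell}(x)},\qquad \delta_\lambda(\hat D)=\frac1{\lambda L}\log\mathbb E\,e^{\lambda r(I,y)} .$$

> **Theorem 3.1 (Forward error).** For the blind interpolant and all $V,L,\mu_1$,
> $$\tfrac1L\mathrm{KL}(\mu_1\|q_D)\le\log\log V+C .$$
> More generally, for every $\hat D$ and $\lambda>0$,
> $$\tfrac1L\mathrm{KL}(\mu_1\|q_{\hat D})\le(1+1/\lambda)(\log\log V+C)+\delta_\lambda(\hat D).$$

The proof is in App. C.1. It considers noise whose evidence for each token of $y$ exceeds that token's autoregressive surprisal by about $\log n$. Such noise has probability roughly $\mu_1(y)n^{-L}$, and it gives $y$ posterior mass $e^{-O(L)}$.

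The main difficulty is that the generator multiplies $L$ marginals, so the direct bound would be $e^{-O(L^2)}$. An integration by parts in one position at a time removes the extra factor of $L$.

### 3.3 Sample Quality of the Posterior Mode

A small forward error allows typical samples to be invalid, and we claim nothing about the sample quality of $q_D$. The mode does control sample quality. For a map $\hat T$, set
$$r(x)=\log\frac{\pi(T(x)\mid x)}{\pi(\hat T(x)\mid x)},\qquad\delta_\lambda(\hat T)=\frac1{\lambda L}\log\mathbb E\,e^{\lambda r(I)}.$$

> **Theorem 3.2 (Reverse error).** For the blind interpolant and all $V,L,\mu_1$:
>
> (i) With $h=H(q_T)/L\le\log V$,
> $$\tfrac1L\mathrm{KL}(q_T\|\mu_1)\le\log(1+h)+C.$$
> For any $\hat T$ and $\lambda>0$, the same bound holds with $h=H(q_{\hat T})/L$ and the additional term $(\log\log V+C)/\lambda+\delta_\lambda(\hat T)$.
>
> (ii) Let $q_T^\circ$ be obtained from $q_T$ by independently replacing each token with a uniform one with probability $1/n$. Then $\frac1L\mathrm{KL}(\mu_1\|q_T^\circ)\le2\log\log V+C$.

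The proof is in App. C.2. The mode always lies in the support of $\mu_1$, and (ii) says that it also covers the data after slight smoothing.

## 4 Optimality and the Role of Time

In this section a corruption may depend on $V$ and $L$, but not on $\mu_1$. Its worst-case errors are
$$\mathrm{Err}_D=\liminf_{L\to\infty}\sup_{\mu_1}\tfrac1L\mathrm{KL}(\mu_1\|q_D),\qquad \mathrm{Err}_T=\liminf_{L\to\infty}\sup_{\mu_1}\tfrac1L\mathrm{KL}(q_T\|\mu_1).$$

### 4.1 All Tokenwise Corruptions

Call a corruption **tokenwise** if it corrupts the tokens independently, conditionally on any side information shown to the network. The side information must be independent of $y$. This includes (2) and time-conditioned masked, uniform and Gaussian diffusion. We also allow $\mu_0$ to be replaced by any data-independent law on inputs that have positive likelihood for some sequence.

> **Theorem 4.1 (Lower bound).** For $V\ge V_0$, every tokenwise corruption and every such seed law satisfy
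> $$\mathrm{Err}_T\ge\log\log V-5,\qquad \mathrm{Err}_D\ge\log\log V-2\log\log\log V-C .$$

The proof is in App. C.3. The optimal errors are therefore $\log\log V+O(1)$ for the mode and $(1+o(1))\log\log V$ for the denoiser. The loss arises because a token's surprisal can lie at any of about $\log V$ scales, and the corruption does not know which.

### 4.2 Shared or Visible Time

By **visible levels** we mean the one-hot corruption $x_0^\ell+\rho_\ell e_{y^\ell}$ with $\rho$ shown to the network. At generation, the network receives $x_0\sim\mu_0$ and nonnegative levels, with any joint law that does not depend on $\mu_1$.

> **Theorem 4.2 (Cost of the usual clocks).** Let $V\ge V_0$.
>
> (i) For the anchor loss of (1) with any $t_{\rm anchor}\in[0,1)$, and for one visible level shared by all positions, both $\mathrm{Err}_D$ and $\mathrm{Err}_T$ are at least $c\log V$.
>
> (ii) For arbitrary visible per-position levels, $\mathrm{Err}_T\ge c\log V$.

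The proof is in App. C.4. In particular, showing the levels of (2) to the network raises the worst-case reverse error from order $\log\log V$ to at least order $\log V$. Part (i) concerns the anchor loss by itself, not the full DBTM objective.

### 4.3 Vanishing Error with Blocks

Suppose $B$ divides $L$. Apply (2) to blocks of $B$ tokens, viewed as symbols from an alphabet of size $V^B$. This needs only $O((B\log V)^3)$ noise dimensions per block. The denoiser still returns one distribution on $[V]$ per original token, and these tokens are still sampled independently.

> **Corollary 4.3.** For the blockwise blind interpolant and all $V,B,\mu_1$, both $\frac1L\mathrm{KL}(\mu_1\|q_D)$ and $\frac1L\mathrm{KL}(q_T\|\mu_1)$ are at most
> $$(2\log B+\log\log V+C)/B.$$
> If $V^B\ge V_0$, every corruption that is tokenwise on blocks has $\mathrm{Err}_D,\mathrm{Err}_T\ge c\log(B\log V)/B$.

The proof is in App. C.5. The bound allows arbitrary dependence between blocks. A block size depending only on $V$ and $\varepsilon$ therefore gives perplexity within a factor $1+\varepsilon$ of the optimum at every length.

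## 5 Conclusion

With independent hidden times, the Bayes predictors of plain denoising are one-step language models up to $\log\log V+O(1)$ nats per token. No tokenwise corruption improves the leading term, so exactness requires a further ingredient, such as the conservation equation.

We have not optimized constants or run experiments. The results for learned networks require an exponential moment of the error, which is stronger than a small average error, and the posterior mode may be hard to compute.

## Appendix A. Related Work

**One-step and few-step generation.** A factorized decoder with a deterministic input has a known total-correlation floor [5]. Existing ways around it include flow maps [1–3], learned couplings [6], and distillation through Gumbel noise or exponential clocks [7, 8]. For plain denoisers, the bounds in [9] and the masked-diffusion work surveyed there reach total KL error $\varepsilon$ with about $\mathrm{DTC}/\varepsilon$ calls. The dual total correlation $\mathrm{DTC}$ can be of order $L\log V$. We know of no earlier $o(\log V)$ per-token bound for one denoiser call with a fixed corruption and arbitrary data. The query lower bounds in [9] concern total variation and are consistent with our results.

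**Time conditioning.** Independent per-token noise levels appear in [10], and denoisers without a time input are studied in [11]. In [12] the input is scaled so that the posterior is an ordinary exponential tilt, whatever the levels are. Here the levels are integrated out, which gives the heavy-tailed weights in (3).

**Random perturbations and coding.** By (3), our mode is a perturb-and-MAP sampler [13]. The sequential lower bound on its optimal value in App. C.2 is the argument of Hazan and Jaakkola [14]. Relations between perturbation values, entropy and KL error appear in [15, 16]. The overhead $\log(1+h)$ parallels the strong functional representation lemma [17]. Step 2 of App. C.1 adapts the Slepian–Wolf union bound over sets of incorrect positions [18].

## Appendix B. Background on the Blind Likelihood

Put $\alpha=1+1/n=\kappa^{-2}$. We use the standard inequalities
$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f,\qquad \mathrm{KL}(P\|Q)\ge P(A)\log\frac1{Q(A)}-\log2. \tag{4}$$

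> **Lemma B.1.** The function $\theta$ is convex and increasing, with $\theta(0)=0$. Moreover:
>
> (a) $0<\theta'(v)\le|v|+2$. For $v\ge0$, we have $\theta'(v)\ge\max(v,1)$ and $\theta(v)\ge v^2/2$.
>
> (b) $\mathcal E\le e^{-\theta}\le2\mathcal E$, where $\mathcal E=-\log\Phi$.
>
> (c) If $Z$ is standard normal and $t\ge0$, then $\Pr(\theta(\kappa Z)>t)\le e^{-t}$, and the density of $\theta(\kappa Z)$ at $t$ is at least $\frac14e^{-\alpha t}$.

*Proof.* Convexity holds because $\theta$ is a log-Laplace transform. Let $m_k(v)=\int_0^\infty r^k\varphi(v-r)\,dr$. Then
$$m_0=\Phi,\quad m_1'=m_0,\quad m_2'=2m_1,\quad e^\theta=\frac{m_1}{\varphi},\quad \theta'=\frac{m_2}{m_1}=v+\frac{m_0}{m_1}.$$
Each $m_k$ is a convolution of log-concave functions, hence log-concave. Cauchy–Schwarz and the log-concavity of $m_2$ give
$$m_1^2\le m_0m_2\le2m_1^2. \tag{5}$$

(a) This follows because $\theta'$ increases, $m_0/m_1$ is positive and decreases, and $\theta'(0)=\sqrt{\pi/2}\in[1,2]$.

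(b) Both $e^{-\theta}$ and $\mathcal E$ decrease to $0$ at $+\infty$. The ratio of their derivatives is $m_0m_2/m_1^2\in[1,2]$.

(c) If $\theta(\kappa Z)>t\ge0$, then $\theta(Z)>t$, so $\mathcal E(Z)<e^{-t}$. The tail bound follows since $\mathcal E(Z)$ is standard exponential. At $t=\theta(v)$ with $v\ge0$, the density is
$$\frac{\varphi(v)e^{-v^2/2n}}{\kappa\,\theta'(v)}\ \ge\ e^{-t/n}e^{-t}\,\frac{m_1^2}{m_2}\ \ge\ e^{-\alpha t}\,\frac{m_0}{2}\ \ge\ \frac{e^{-\alpha t}}4 .\qquad\square$$

## Appendix C. Theoretical Results

### C.1 Proof of Theorem 3.1

**Step 1: Planting a sequence.** Fix $\varepsilon\in[n^{-2},1]$. For $y$ in the support of $\mu_1$, put
$$p_\ell=\mu_1(y^\ell\mid y^{<\ell}),\qquad t_\ell=\frac n{n-3}\log\frac{4(n+1)}{\varepsilon p_\ell},\qquad t=\sum_\ell t_\ell .$$
We have $H\le nL$, $\log(4(n+1)/\varepsilon)\le\log(n/\varepsilon)+2\le n$, and $\alpha n/(n-3)\le1+5/n$. Averaging over $y\sim\mu_1$ therefore gives
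$$\alpha\,\mathbb Et\le H+L\big(\log(n/\varepsilon)+12\big),\qquad \mathbb Et\le3nL. \tag{6}$$

Write $x^\ell=s_\ell u_{y^\ell}+\zeta_\ell$ with $\zeta_\ell\perp u_{y^\ell}$, and let $\tau_\ell=\theta(\kappa s_\ell)$. Define a law $R_y$ under which all these variables are independent and:

- $\tau_\ell-t_\ell$ is exponential with rate $\alpha$;
- $\zeta_\ell$ has its Gaussian law conditioned on $\max_j|\langle\zeta_\ell,u_j\rangle|\le2\sqrt n$.

The conditioning event has probability at least $1-2e^{-n}\ge1/2$. Lemma B.1(c), the inequality $8\alpha\le9$, and (3) give the following inequalities between measures:
$$\mu_0\ge9^{-L}e^{-\alpha t}R_y,\qquad K_y\ge(9(n+1))^{-L}e^{-t/n}R_y. \tag{7}$$

**Step 2: Competing sequences.** Fix $j\ne y^\ell$ and put $\eta=\langle u_j,u_{y^\ell}\rangle$. Removing the conditioning on $\zeta_\ell$ costs a factor at most $2$, so
$$\mathbb E_{R_y}\big[e^{\vartheta_j(x^\ell)}\mid s_\ell\big]\le2(n+1)\,\mathbb E_\rho\, e^{\rho\eta s_\ell-\rho^2\eta^2/2}\le4(n+1)e^{s_\ell^2/n}.$$
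Here we used $\rho\eta s_\ell\le\rho^2/(4n)+s_\ell^2/n$ and $\mathbb Ee^{\rho^2/(4n)}=2$. By Lemma B.1(a), $s_\ell^2\le2\alpha\tau_\ell\le3\tau_\ell$. Since $\tau_\ell\ge t_\ell$,
$$\mathbb E_{R_y}e^{\vartheta_j(x^\ell)-\tau_\ell}\le\varepsilon p_\ell .$$

Let $\Delta$ denote Hamming distance. Group the sequences $y'$ by the set $S$ where they differ from $y$. Independence across positions gives, for every $a\ge1$,
$$\mathbb E_y\mathbb E_{R_y}\sum_{y'}a^{\Delta(y,y')}\frac{\pi(y'\mid x)}{\pi(y\mid x)}\le\sum_{S\subseteq[L]}(a\varepsilon)^{|S|}\sum_y\mu_1(y^{S^c})\prod_{\ell\in S}\mu_1(y^\ell\mid y^{<\ell})\le(1+a\varepsilon)^L. \tag{8}$$
For the last inequality, define the conditional laws arbitrarily at null prefixes and extend the inner sum to all $y$. Summing over the coordinates in $S$, from last to first, removes the product. The remaining sum equals $1$.

**Step 3: From the joint posterior to its marginals.** Let $\beta\ge24$, and let $P$ be the probability measure proportional to $\pi(y\mid x)^\beta R_y(dx)$. We claim that, for each $\ell$,
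$$\mathbb E_P\big[-\log D^\ell_{y^\ell}\big]\le108/\beta . \tag{9}$$

Condition on all variables except $\tau=\tau_\ell$, and put $g(\tau)=-\log D^\ell_{y^\ell}$. By (3), the ratio $\pi(y\mid x)/D^\ell_{y^\ell}(x)$ does not depend on $x^\ell$. The conditional density of $\tau$ is thus $f\propto e^{-\alpha\tau-\beta g}$ on $[t_\ell,\infty)$.

Put $v=\kappa s_\ell$. For $j\ne y^\ell$, Lemma B.1(a) and the bound on $\zeta_\ell$ give
$$|\partial_\tau\vartheta_j|\le\frac1n\cdot\frac{v/n+2\sqrt n+2}{\max(v,1)}\le\frac{2\sqrt n+3}n\le\frac12 .$$
Since $-g'=\sum_{j\ne y^\ell}D^\ell_j\,(1-\partial_\tau\vartheta_j)$, it follows that
$$\tfrac12(1-e^{-g})\le-g'\le\tfrac32g .$$
In particular $g$ is nonincreasing and bounded. Hence $\int_{t_\ell}^\infty(gf)'=-g(t_\ell)f(t_\ell)\le0$, which says that
$$\mathbb E_f\big[(-g')(\beta g-1)\big]\le\alpha\,\mathbb E_fg\le2\,\mathbb E_fg .$$

If $g\ge24/\beta$, then $-g'\ge6/\beta$ and $\beta g-1\ge\beta g/2$, so the integrand on the left is at least $3g$. Otherwise it is at least $-\frac32g\ge3g-108/\beta$. Thus $3\mathbb E_fg-108/\beta\le2\mathbb E_fg$, proving (9).

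Now let $1\le B\le3n/2$, $\beta=24B$ and $\varepsilon=1/\beta\ge n^{-2}$. Using $\pi\le1$, Jensen's inequality and (9),
$$\mathbb E_{R_y}\prod_\ell(D^\ell_{y^\ell})^B\ \ge\ \mathbb E_{R_y}\big[\pi(y\mid x)^\beta\big]\;\mathbb E_P\prod_\ell(D^\ell_{y^\ell})^B\ \ge\ e^{-5L}\,\mathbb E_{R_y}\big[\pi(y\mid x)^\beta\big].$$
Jensen's inequality and (8) with $a=1$ give $\mathbb E_y[-\log\mathbb E_{R_y}\pi(y\mid x)^\beta]\le\beta L\log(1+\varepsilon)\le L$. Therefore
$$\mathbb E_y\Big[-\log\mathbb E_{R_y}\prod_\ell(D^\ell_{y^\ell})^B\Big]\le6L. \tag{10}$$

**Step 4: Conclusion.** Take $B=1$ and $F=\prod_\ell D^\ell_{y^\ell}$. By (7),
$$-\log q_{\hat D}(y)\le\alpha t+L\log9-\log\mathbb E_{R_y}[Fe^{-r}].$$
For $\hat D=D$ we have $r=0$. Averaging over $y$, applying (6) and (10), and subtracting $H$ proves the first claim.

For general $\hat D$, apply Jensen's inequality under the law proportional to $FR_y$. Since $F\le1$,
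$$-\log\mathbb E_{R_y}[Fe^{-r}]\le-(1+1/\lambda)\log\mathbb E_{R_y}F+\lambda^{-1}\log\mathbb E_{R_y}e^{\lambda r}.$$
The second inequality in (7) gives
$$\log\mathbb E_{R_y}e^{\lambda r}\le L\log(9(n+1))+t/n+\log\mathbb E_{K_y}e^{\lambda r}.$$
By Jensen's inequality, the last term averages to at most $\lambda L\delta_\lambda(\hat D)$. Applying (6) and (10) again completes the proof. $\square$

### C.2 Proof of Theorem 3.2

**Step 1: One position.** We show that, for every law $p$ on $[V]$ and standard Gaussian $z$,
$$\mathbb E\max_j[\log p_j+\vartheta_j(z)]\ge-9. \tag{11}$$
Slepian's inequality [19] states that increasing the covariances of a centered Gaussian vector $X$, with its variances fixed, increases $\Pr(X_j\le a_j\text{ for all }j)$. Since $\theta$ is increasing, it suffices to prove (11) with $\langle z,u_j\rangle$ replaced by
$$\xi_j=n^{-1/2}Z_0+(1-1/n)^{1/2}Z_j,$$
where $Z_0,\dots,Z_V$ are independent standard normals.

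Let $J$ maximize $p_j/\mathcal E(Z_j)$. Then $\mathcal E(Z_J)/p_J$ is standard exponential, so Lemma B.1(b) and Jensen's inequality give $\mathbb E[\log p_J+\theta(Z_J)]\ge-\log2$. Put $\kappa'=\kappa\sqrt{1-1/n}\in[1-1/n,1]$. Convexity and Lemma B.1(a) give
$$\mathbb E_{Z_0}\theta(\kappa\xi_J)\ge\theta(\kappa'Z_J)\ge\theta(Z_J)-(1-\kappa')Z_J\theta'(Z_J)\ge\theta(Z_J)-\frac{2Z_J^2+1}n .$$
Finally, $\mathbb Ee^{Z_j^2/4}=\sqrt2$ implies $\mathbb E\max_jZ_j^2\le4n+2$. This proves (11).

**Step 2: The optimal score.** Let $S_y=\sum_\ell\vartheta_{y^\ell}(x^\ell)$ and $\Lambda=\max_y[\log\mu_1(y)+S_y]$. Choose tokens from left to right, each maximizing $\log\mu_1(j\mid y^{<\ell})+\vartheta_j(x^\ell)$. The noise $x^\ell$ is independent of the prefix already chosen, so (11) gives
$$\mathbb E_{\mu_0}\Lambda\ge-9L .$$

**Step 3: Entropy bounds the gain from the noise.** Let $Y=\hat T(x)$ with $x\sim\mu_0$, and write $q$ for its law and $hL$ for its entropy. For $0<a<1$, Lemma B.1(c) gives
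$$\mathbb E\big[q(Y)e^{aS_Y}\big]\le\sum_yq(y)\,\mathbb Ee^{aS_y}\le(1-a)^{-L}.$$
By Jensen's inequality, $a\,\mathbb ES_Y\le hL-L\log(1-a)$. Take $a=h/(1+h)$, or let $a\downarrow0$ if $h=0$. This yields $\mathbb ES_Y\le L(h+\log(1+h)+2)$.

Since $\log\mu_1(Y)=\Lambda-S_Y-r$, we obtain
$$\mathrm{KL}(q\|\mu_1)\le L\big(\log(1+h)+11\big)+\mathbb E_{\mu_0}r .$$
For the mode, $r=0$. In general, the law $\nu$ of $I$ satisfies $d\nu/d\mu_0\ge e^\Lambda(n+1)^{-L}$, so $\mathrm{KL}(\mu_0\|\nu)\le L(\log(n+1)+9)$. By (4),
$$\mathbb E_{\mu_0}r\le L(\log(n+1)+9)/\lambda+L\delta_\lambda(\hat T).$$
This proves (i).

**Step 4: Coverage.** Apply (8) with $\varepsilon=1/n$ and $a=e$, keeping only the term $y'=T(x)$. Its posterior ratio is at least $1$, so Jensen's inequality gives $\mathbb E_y\mathbb E_{R_y}\Delta(y,T(x))\le eL/n$.

Given $x$, the smoothed generator outputs $y$ with probability at least
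$$(1-1/n)^L(nV)^{-\Delta(y,T(x))}\ge e^{-L-2n\Delta(y,T(x))}.$$
Now (7), Jensen's inequality and (6) give $\mathbb E_y[-\log q_T^\circ(y)]\le H+L(2\log n+C)$. This proves (ii). $\square$

### C.3 Proof of Theorem 4.1

For a tokenwise corruption, the posterior at the seed is proportional to $\mu_1(y)W(y)$, where $W(y)=\prod_\ell W_\ell(y^\ell)$. Normalize each $W_\ell\ge0$ to have average $1$ over $[V]$. The law of $W$ does not depend on $\mu_1$.

We choose $\mu_1$ at random and prove estimates for every fixed $W$. Averaging over $W$ then yields a single hard $\mu_1$.

> **Lemma C.1 (Unknown scale).** Let $w:[V]\to[0,\infty)$ have average $1$. Choose $k$ uniformly from a set of $m$ integers in $[0,\log_2V]$, and then a uniform subset $\Sigma\subseteq[V]$ of size $2^k$. For $1<p\le2$, put $X=2^{-k}\big(\sum_{j\in\Sigma}w_j^p\big)^{1/p}$. Then, for $0<a<1$,
> $$\mathbb EX^a\le\frac{\Gamma^a}{1-a},\qquad\Gamma=\frac4{(p-1)m}.$$

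*Proof.* For $s>0$, we have $\mathbf 1[X>s]\le\sum_{j\in\Sigma}\min\{1,(w_j/(2^ks))^p\}$. Summing two geometric series gives, for $x\ge0$,
$$\sum_k2^k\min\{1,(x/2^k)^p\}\le2x+\frac x{1-2^{1-p}}\le\frac{4x}{p-1}.$$
Hence $\Pr(X>s)\le\Gamma/s$. Integrating this tail proves the claim. $\square$

Below, $\Sigma_1,\dots,\Sigma_L$ are independent sets drawn as in the lemma, and $X_\ell$ is the variable associated with $W_\ell$ and $\Sigma_\ell$.

**The mode.** Use all $m=\lfloor\log_2V\rfloor+1\ge\log V$ scales. We may assume $m>128$. Let $U_\Sigma$ be uniform on $\prod_\ell\Sigma_\ell$. Lemma C.1 with $p=2$ and $a=1/2$, followed by Markov's inequality, shows that with probability at least $1-2^{-L}$,
$$\max_yU_\Sigma(y)W(y)\le\prod_\ell X_\ell\le(64/m)^L. \tag{12}$$

Let $Q=V^L$ and $h_Q=\sum_{i\le Q}1/i\le1+L\log V$. Order all sequences uniformly at random, and let $P$ give mass $1/(ih_Q)$ to the $i$-th one. Since $\sum_yW(y)=Q$, for some $s$ there are $s$ sequences with $W\ge Q/(sh_Q)$. Their smallest rank has mean $(Q+1)/(s+1)\le Q/s$. By Markov's inequality, with probability at least $1-h_Q^22^{-L}$,
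$$\max_yP(y)W(y)\ge2^{-L}. \tag{13}$$

For large $L$, set $\varepsilon=2(128/m)^L$ and $\mu_1=(1-\varepsilon)U_\Sigma+\varepsilon P$. When (12) and (13) hold, any mode $Y$ satisfies $\mu_1(Y)\ge2U_\Sigma(Y)$. It therefore lies in
$$A=\{y:\mu_1(y)\le2\varepsilon P(y)\},$$
and $\mu_1(A)\le2\varepsilon$. Some choice of $\mu_1$ has $q_T(A)\ge1-o(1)$ as $L\to\infty$. By (4),
$$\mathrm{Err}_T\ge\log(m/128)\ge\log\log V-5 .$$

**The denoiser.** Let $k_0=\lceil\log_2\log V\rceil+2$, and use the scales $k_0,\dots,\lfloor\log_2V\rfloor$. For large $V$, their number satisfies $\log V\le m\le2^{k_0}$. Draw $N=2^{-k_0L}\prod_\ell|\Sigma_\ell|$ independent sequences $c_1,\dots,c_N$ from $U_\Sigma$, and let $\mathcal C$ be the set they form. With $U$ uniform on $[V]^L$, put
$$\mu_1=\frac1LU+\Big(1-\frac1L\Big)\frac1N\sum_i\delta_{c_i}.$$
The posterior is proportional to $UW+\sum_i\omega_i\delta_{c_i}$, where $UW$ has mass $1$ and $\omega_i=(L-1)W(c_i)/N$. Call $i$ *heavy* if $\omega_i>V^{-2}$.

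Take $p=1+1/k_0$ and $a=1-1/k_0$. Given the sets $\Sigma_\ell$,
$$\mathbb E\sum_i(W(c_i)/N)^p=2^L\prod_\ell X_\ell^p .$$
Use Markov's inequality, then $\min(1,x)\le x^{a/p}$, and then Lemma C.1. Here $\Gamma=4k_0/m$ and $\Gamma^a\le\Gamma m^{1/k_0}\le2\Gamma$. We obtain
$$\Pr(\text{some } i\text{ is heavy})\le LV^22^L\prod_\ell\mathbb EX_\ell^a\le LV^2(16k_0^2/m)^L .$$

Let $D_{-i}$ denote the marginals obtained after deleting the term $\omega_i\delta_{c_i}$. If $i$ is not heavy, then $D\le D_{-i}+V^{-2}$ entrywise, because the normalizing mass is at least $1$. Given the sets, $D_{-i}$ is independent of $c_i$. Also,
$$\sum_y\prod_\ell\big((D_{-i})^\ell_{y^\ell}+V^{-2}\big)\le2^L. \tag{14}$$
The expected probability of generating some $c_i$ with $i$ not heavy is therefore at most $N2^L/\prod_\ell|\Sigma_\ell|\le(2/m)^L$.

Hence some $\mu_1$ has $q_D(\mathcal C)\le2LV^2(16k_0^2/m)^L$, while $\mu_1(\mathcal C)\ge1-1/L$. By (4), $\mathrm{Err}_D\ge\log m-2\log k_0-\log16$. $\square$

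### C.4 Proof of Theorem 4.2

With visible levels, the posterior is proportional to $\mu_1(y)\exp\sum_\ell\rho_\ell x^\ell_{y^\ell}$.

For (1), identify $y$ with its one-hot encoding and put $\gamma=1/(1-t)$. The joint posterior of $(y,\gamma)$ is proportional to
$$\mu_1(y)\,\gamma^{VL-2}\exp\big(-|\gamma(x-y)+y|^2/2\big),\qquad\gamma\ge\gamma_0:=1/(1-t_{\rm anchor}). \tag{15}$$
Conditionally on $\gamma$, this is the visible-level posterior with shared level $\rho=\gamma(\gamma-1)$.

**The mode.** Integrating (15) over $\gamma$ gives $\mu_1(y)e^{\Psi(\langle x,y\rangle)}$. The function $\Psi$ is convex, nondecreasing and finite on $(-\infty,(|x|^2+L)/2)$. This interval contains every $\langle x,y\rangle$ for almost every $x$. By the tangent-line inequality, the mode $Y$ also maximizes $\log\mu_1(y)+\rho\langle x,y\rangle$ for $\rho=\Psi'(\langle x,Y\rangle)\ge0$. It thus suffices to handle data-independent per-position levels, and one shared level that may depend on the data.

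Partition $[V]$ into $S_0,S_1,S_2$ with $|S_0|=1$ and $|S_1|=\lfloor V^{1/4}\rfloor$. Give each position an independent uniform type in $\{0,2\}$. Let $\mu_1$ be the product law in which a position of type $i$ spreads mass $V^{-1/5}$ uniformly on $S_1$ and the remaining mass uniformly on $S_i$.

Call a position *regular* if, for $i=0,1,2$, its largest noise coordinate in $S_i$ lies in $(i/2\pm0.01)\sqrt{2\log V}$. This has probability tending to $1$ with $V$. Write its level as $s\sqrt{2\log V}$. At a regular position, the best score in $S_1$ exceeds every score outside $S_1$ by at least

- $(0.96s-0.45-o(1))\log V$ for type $0$;
- $(0.55-1.04s-o(1))\log V$ for type $2$.

So type $0$ selects $S_1$ when $s\ge1/2$, and type $2$ selects $S_1$ when $s<1/2$.

Let $N$ count the output tokens in $S_1$. With data-independent levels, each regular position contributes with probability at least $1/2$. With a shared level, $N$ is at least the smaller type count minus the number of irregular positions. In both cases, for large $V$ and $L$, some assignment of types has $\mathbb E_{q_T}N\ge L/3$. Since $\mathbb E_{\mu_1}V^{N/5}\le2^L$, inequality (4) gives
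$$\mathrm{Err}_T\ge\tfrac1{15}\log V-\log2 .$$

**The denoiser.** Use $k=\lfloor L/3\rfloor$ independent triples, padded with constant tokens. In each triple, the first two tokens are equal and uniform. The third is independent, with law $(1-V^{-1/64})\delta_1+V^{-1/64}\,\mathrm{Unif}[V]$. A triple *succeeds* if its first two tokens agree and its third is $1$.

Put $\rho_0=\sqrt{(\log V)/8}$. For a triple with noise $(x^1,x^2,x^3)$, let $Z_j=(x^1_j+x^2_j)/\sqrt2$. Call the triple *regular* if:

- at least $V/4$ of the $Z_j$ are nonnegative, and $\max_jZ_j\le\sqrt{3\log V}$;
- at least $V^{14/15}$ coordinates of $x^3$ exceed $\rho_0$, and $x^3_1\le\rho_0/4$.

By Gaussian tail bounds and Chebyshev's inequality, triples are irregular independently, with probability $O(V^{-1/256})$. For a regular triple and large $V$:

- if $\rho\le\rho_0+1$, every posterior marginal of the pair is at most $4V^{-1}e^{\rho\sqrt{6\log V}}\le V^{-1/10}$;
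- if $\rho\ge\rho_0$, the posterior probability that the third token is $1$ is at most $V^{1/64+1/15}e^{-3\rho_0^2/4}\le V^{-1/100}$.

With a shared visible level, a regular triple therefore succeeds with probability at most $V^{-1/100}$.

For (1), the marginals are mixtures over $\rho$. If $\gamma_0(\gamma_0-1)\ge\rho_0$, the second bound applies to the entire mixture. Otherwise put $\eta=V^{-1/3}$. By the chi-square Chernoff bound, $|x|\ge(1-\eta)\sqrt{VL}$ outside an event of probability $e^{-LV^{1/3}}$. When this inequality holds, $|x-y|\ge(1-2\eta)\sqrt{VL}$. For $\gamma\ge1+8\eta$, the logarithmic derivative of (15) is then
$$\frac{VL-2}\gamma-\gamma|x-y|^2-\langle x-y,y\rangle\le-\eta VL .$$
Thus $\gamma>\gamma_0+9\eta$ has posterior probability at most $e^{-LV^{1/3}}$. For large $V$, the remaining values of $\gamma$ have $\rho\le\rho_0+1$. A regular triple again succeeds with probability at most $V^{-1/100}$.

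Let $N$ count successes. Given the seed, the generated tokens are independent. Outside the exceptional event, the conditional mean of $V^{N/300}$ is at most $2^kV^{N'/300}$, where $N'$ counts irregular triples. Therefore $\mathbb E_{q_D}V^{N/300}\le4^k+1$. On the other hand, $\mathbb E_{\mu_1}N\ge k(1-V^{-1/64})$. Inequality (4) gives $\mathrm{Err}_D\ge c\log V$. $\square$

### C.5 Proof of Corollary 4.3

Apply the preceding results with alphabet size $V^B$, length $L/B$ and $n=\max(B\log V,36)$. The statements for the mode follow from Theorems 3.2 and 4.1.

For the denoiser, each token marginal is at least the marginal of its block. The product of the $B$ token marginals is thus at least the $B$-th power of the block marginal. Since $B\le3n/2$, inequality (10) applies with $\varepsilon=1/(24B)$. Together with (6) and (7), it bounds the forward error per block by $\log n+\log B+C$.

In the lower bound for the denoiser, the form of the output head enters only through the entrywise comparison with $D_{-i}$ and through (14). The comparison also holds for token marginals. The sum in (14) becomes $(1+V^{1-2B})^B\le2$ per block, so the proof is unchanged. Dividing by $B$ finishes both claims. $\square$
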